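\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}

\title{When Can Linear One-Gradient Methods Handle Locally Lipschitz Gradients
on Networks of Every Size?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper asks whether a distributed optimization method with constant parameters
can be tuned once for networks of all sizes when the gradients are only locally
Lipschitz. The methods considered are linear and time-invariant, have finite memory,
start from rest, and evaluate one gradient per iteration. The networks have bounded
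degree and equal edge weights, and contain arbitrarily deep balls of a regular tree.
For convex costs with minimizers in the unit ball and a common profile of local
Lipschitz constants, the answer is complete: such a method exists if and only if the
profile is bounded, or the variable is scalar and the costs are uniformly strongly
convex. In all other cases, a method that is exact on the quadratics of the class
has unbounded iterates on some instance, although it starts at the optimal solution.
A local nonlinear safeguard removes this barrier. With it, and provided a saddle
point exists, a primal-dual algorithm converges under private constraints with a step
size determined by the largest weighted degree and by the costs on one ball
containing a solution.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many distributed optimization methods reach the exact solution with a constant step
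size. Among them are EXTRA \cite{extra}, gradient tracking \cite{diging,quli}, exact
diffusion \cite{ed}, and the primal-dual algorithm of Lei, Chen and Fang \cite{lcf}.
For globally Lipschitz gradients, the step size can be chosen without knowing the
number of agents \cite{extra,lcf,nids}.

A distinctive feature of \cite{lcf} is that local Lipschitz continuity suffices, so
that polynomial and exponential costs are admitted. The step size in
\cite[Theorem 4.1]{lcf} is limited by a Lipschitz constant on a ball. The radius of
this ball comes from a Lyapunov function summed over all agents, and in general it
grows with the network. This paper asks whether a sharper analysis, or a better
algorithm, can remove that dependence.

The main contribution is a classification. Consider linear time-invariant methods
with finite memory, started from rest, that use one gradient and any fixed number of
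communication rounds per iteration. Consider equally weighted networks of bounded
degree that contain deep balls of a regular tree, such as expanders of large girth.
If the local Lipschitz constants of the admissible costs are allowed to grow without
bound, however slowly, then \emph{no} such method works on all these networks in
dimension two or more. Uniform strong convexity does not help, nor does a known
spectral gap. In dimension one, uniform strong convexity is exactly what is needed.
We also show that a local truncation rule, which needs no extra messages, frees the
algorithm of \cite{lcf} from the size of the network, with constraints and in every
dimension.

Linear methods are described by transfer functions in \cite{canon,decomp}, and
Lemma~\ref{lem:exact} below is a version of the exactness conditions found there.
Limitations that appear as a network grows are known for vehicle strings
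\cite{string} and for consensus that is of high order or runs on directed graphs
\cite{tegling}. Here the graphs are undirected and the method may converge on every
one of them for quadratic costs. What we prove is divergence of the nonlinear
iteration, which does not follow from a large finite transient alone. Line searches
and adaptive rules for locally smooth costs are given in \cite{atenas,datos,lsfree}.
They vary the step size and lie outside the class studied here.

Section 2 collects preliminaries and formulates the problem. Section 3 defines linear
methods and the truncated algorithm. The results are stated and proved in Section 4.
Section 5 contains two examples, and Section 6 concludes.

\section{Preliminaries and Problem Statement}

We write $|\cdot|$ for the Euclidean norm and $B(R)$ for the closed ball of radius $R$
about the origin. For an array of vectors, $\|\cdot\|$ is the largest Euclidean norm
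of an entry. Matrices carry the induced norms.

\subsection{Networks and Trees}

Fix an integer $q\ge2$ and a weight $a>0$. A \emph{network} is a finite connected
undirected graph with degrees at most $q+1$ and all edge weights equal to $a$. Its
Laplacian $\Lap$ acts on each coordinate of the agents' vectors.

Let $\TT$ be the infinite $(q+1)$-regular tree with the same weights and with root
$o$. The \emph{depth} of a network is the largest $D$ such that one of its balls of
radius $D$ is isomorphic to the ball of radius $D$ about $o$. We identify the two
balls. Throughout, $\mathfrak G$ is a family of networks satisfying
\begin{description}
\item[A1] The depths of the networks in $\mathfrak G$ are unbounded.
\end{description}
Examples are all networks, the finite balls of $\TT$, and any sequence of connected
$(q+1)$-regular graphs whose girth tends to infinity.

Set
\[
E=\{a(q+1-w^{-1}-qw):\ 1/q<|w|<1\},\qquad \DD=\{z\in\mathbb C:|z|>1\}\times E .
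\]
The set $E$ is the interior of an ellipse in the right half-plane, tangent to the
imaginary axis at $0$. For $\lambda\in E$, let $\Theta_\lambda$ be the function of the
distance to $o$ with $\Theta_\lambda(o)=1$ and
$\Lap\Theta_\lambda=\lambda\Theta_\lambda$ on $\TT$. This is the classical spherical
function \cite{trees}. It is bounded, because its radial recurrence has the
characteristic roots $w$ and $1/(qw)$, both of modulus less than one.

\subsection{Polynomials without Zeros in $\DD$}

The next fact belongs to the local theory of stable polynomials; see \cite{stable}.
We include a proof.

\begin{lem}\label{lem:newton}
Let the polynomial $\chi(z,\lambda)$ have no zero in $\DD$, let $|z_1|=1$, and put
$P(s,\lambda)=\chi(z_1(1+s),\lambda)$. Suppose that $P(0,0)=0$ and that neither
$P(\cdot,0)$ nor $P(0,\cdot)$ is identically zero. Then both vanish at $0$ to the same
order $p$, and $P$ has no monomial of degree less than $p$. Its part of degree $p$ is
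a nonzero multiple of $\prod_{j=1}^p(s+\kappa_j\lambda)$ with all $\kappa_j>0$.
\end{lem}
{\bf Proof}: The Newton polygon of $P$ joins the two axes. For each of its edges there
are $\beta,\omega>0$ such that
$\varepsilon^{-\omega}P(\varepsilon^\beta s,\varepsilon\lambda)$ converges, as
$\varepsilon\downarrow0$, to the sum $P_\beta$ of the monomials on that edge. By
Hurwitz's theorem, $P_\beta$ has no zero with $\operatorname{Re}s>0$ and
$\operatorname{Re}\lambda>0$.

Since $P_\beta$ is not a monomial, it has zeros with $s\lambda\neq0$. For any such
zero, $(e^{\ii\beta t}s,e^{\ii t}\lambda)$ is a zero for all real $t$. The first entry
has positive real part on open intervals of length $\pi/\beta$, separated by gaps of
the same length. The second does so on intervals of length $\pi$, with gaps of length
$\pi$. Every interval of either kind must fit in a gap of the other kind. This forces
$\beta=1$ and $s/\lambda<0$, and all assertions follow. \eop

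\subsection{Problem Formulation}

Agent $i$ privately holds a differentiable convex function $f_i:\R^m\to\R$ and a
closed convex set $\Omega_i$. The $n$ agents are to solve
\begin{equation}\label{problem}
\text{minimize }\sum_{i=1}^n f_i(x)\quad\text{subject to }x\in\bigcap_{i=1}^n\Omega_i .
\end{equation}
For $X=(x_1,\dots,x_n)$ put $F(X)=\sum_i f_i(x_i)$. Except where the truncated
algorithm is concerned, $\Omega_i=\R^m$.

Let $l:[0,\infty)\to(0,\infty)$ be nondecreasing and let $0\le\mu<l(0)$. The class
$\mathcal F(m,\mu,l)$ consists of the differentiable $f:\R^m\to\R$ satisfying
\begin{description}
\item[A2] $f-\frac\mu2|\cdot|^2$ is convex, and $f$ has a minimizer in $B(1)$.
\item[A3] For every $R$, $\nabla f$ is $l(R)$-Lipschitz on $B(R)$.
\end{description}
A method \emph{solves} this class on $\mathfrak G$ if, for every network in
$\mathfrak G$ and all $f_i$ in the class whose sum has a minimizer, the estimates of
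all agents converge to one such minimizer. Its parameters may depend on
$m,\mu,l,q,a$ and $\mathfrak G$, but not on the individual network.

\section{Algorithm Design}

\subsection{Linear Methods}

A \emph{linear method} is a recursion
\begin{equation}\label{method}
X_k=-\sum_{j=1}^d\big(N_j(\Lap)X_{k-j}+M_j(\Lap)U_{k-j}\big),\qquad
U_k=\nabla F(X_k),\qquad k\ge0,
\end{equation}
where $d$ is any positive integer and $N_j,M_j$ are any real polynomials. It starts
from rest: $X_k=U_k=0$ for $k<0$, and so $X_0=0$. Define
\[
N(z,\lambda)=z^d+\sum_jN_j(\lambda)z^{d-j},\quad
M(z,\lambda)=\sum_jM_j(\lambda)z^{d-j},\quad
\chi_h=N+hM,\quad T_h=M/\chi_h .
\]
The iterates depend only on the ratio $M/N$, so we take $N$ and $M$ to be coprime.
Then $\chi_h$ and $M$ have finitely many common zeros. Familiar methods are listed in
Example 5.1.

The method is \emph{exact at $h>0$} if, for the scalar costs
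$f_i(x)=\frac h2x^2-b_ix$, all estimates converge to the solution for every
$b\in\R^n$ and every network in $\mathfrak G$. Let $p_M$ and $p_N$ be the orders of
vanishing of $M(\cdot,0)$ and $N(\cdot,0)$ at $z=1$. Let $p_L$ be that of
$N(1,\cdot)$ at $\lambda=0$.

\begin{lem}\label{lem:exact}
Assume A1, and let the method be exact at $h$. Then $M(1,\cdot)\equiv0$,
$p_L<\infty$, and $1\le p_M<p_N<\infty$. Every root of $\chi_h(\cdot,0)$ with
$|z|\ge1$ is a common root of $N(\cdot,0)$ and $M(\cdot,0)$.
\end{lem}
{\bf Proof}: If $\Lap b=\lambda b$, then
\begin{equation}\label{gen}
\sum_kX_kz^{-k}=\frac{z}{z-1}\,T_h(z,\lambda)\,b .
\end{equation}
For $\lambda\neq0$ we have $X_k\to0$. Hence $T_h(z,\lambda)\to0$ as $z\downarrow1$,
and $M(1,\lambda)=0$. A connected graph of diameter $D$ has more than $D$ distinct
Laplacian eigenvalues, so A1 gives $M(1,\cdot)\equiv0$. Coprimality then gives
$N(1,\cdot)\not\equiv0$.

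For $\lambda=0$ we have $X_k\to b/h$. So the rational function $T_h(\cdot,0)$ has no
pole in $|z|\ge1$ and equals $1/h$ at $z=1$. This gives the remaining claims. \eop

\subsection{Primal-Dual Algorithm with Shrinking Truncations}

In this subsection the graph is any connected undirected graph with symmetric weights
$a_{ij}\ge0$. Agent $i$ starts from $x_{i,0}\in\Omega_i$, any multiplier
$\lambda_{i,0}$, and the radius $\rho_{i,0}=\infty$. With $P_C$ denoting the
projection on $C$, it computes
\begin{equation}\label{pd}
\begin{aligned}
x_{i,k+1}&=P_{\Omega_i\cap B(\rho_{i,k})}\Big\{x_{i,k}-\alpha\nabla f_i(x_{i,k})
-\alpha\sum_ja_{ij}(\lambda_{i,k}-\lambda_{j,k}+x_{i,k}-x_{j,k})\Big\},\\
\lambda_{i,k+1}&=\lambda_{i,k}+\alpha\sum_ja_{ij}(x_{i,k}-x_{j,k}).
\end{aligned}
\end{equation}
It then tests whether
\begin{equation}\label{test}
\langle\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k}),\,x_{i,k+1}-x_{i,k}\rangle
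\le\frac1{4\alpha}|x_{i,k+1}-x_{i,k}|^2 .
\end{equation}
If so, the radius is kept. Otherwise
\begin{equation}\label{shrink}
\rho_{i,k+1}=\min\big\{\rho_{i,k},\ \tfrac12\max(|x_{i,k}|,|x_{i,k+1}|)\big\}.
\end{equation}
With all radii infinite, \eqref{pd} is the algorithm of \cite{lcf}. The rule
\eqref{shrink} runs opposite to the expanding truncations of stochastic approximation
\cite{chen}. High curvature is taken as evidence that the agent has strayed too far,
and the step size is left unchanged.

\section{Convergence Analysis}

\subsection{Main Results}

\begin{thm}\label{thm:class}
Assume A1. A linear method solving $\mathcal F(m,\mu,l)$ on $\mathfrak G$ exists if
and only if

(i) $l$ is bounded, or

(ii) $m=1$ and $\mu>0$.
\end{thm}

Necessity comes from the following divergence theorem.

\begin{thm}\label{thm:div}
Assume A1. Let $J\subset(0,\infty)$ be a nonempty open interval, and let a linear
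method be exact at every $h\in J$. Suppose that $m\ge2$, or $\inf J=0$, or
$p_M\neq p_L$. Then there is a constant $\bar c$ such that, for all $R>\epsilon>0$,
every network of sufficiently large depth carries costs with the following
properties.

(i) Each $f_i$ is the sum of a quadratic whose Hessian has its eigenvalues in $J$ and
a convex function that vanishes on $B(R)$ and has a $\bar c$-Lipschitz gradient. The
second term is zero for all but at most two agents.

(ii) Each $f_i$ has its minimizer in $B(\epsilon)$, and $\sum_if_i$ is minimized at
the starting point $0$.

(iii) $\sup_k\|X_k\|=\infty$.
\end{thm}

\begin{rem}
The constant $\bar c$ does not depend on $R$. This is why arbitrarily slow growth of
$l$ is enough. For $m\ge2$ the interval $J$ may be arbitrarily short, so the costs
can have condition number arbitrarily close to one on $B(R)$.
\end{rem}

The last theorem shows that a nonlinear rule avoids the barrier. Put
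$\Omega=\prod_i\Omega_i$, $\Lambda_k=(\lambda_{i,k})_i$, and
$\bar X_k=\frac1{k+1}\sum_{j=0}^kX_j$.

\begin{thm}\label{thm:trunc}
Let the weighted graph be undirected and connected. Suppose that
$F(X)+\langle\Lambda,\Lap X\rangle$ has a saddle point $(X^*,\Lambda^*)$ on
$\Omega\times\R^{mn}$, with $X^*=(x^*,\dots,x^*)$. Suppose that, for some
$\rho>|x^*|$, each $\nabla f_i$ is $l_*$-Lipschitz on $\Omega_i\cap B(2\rho)$. Let
\[
0<\alpha\le\frac1{4\max\{l_*,\ \max_i\sum_ja_{ij}\}} .
\]
Then the algorithm \eqref{pd}--\eqref{shrink} is well defined, the test \eqref{test}
fails only finitely often, and all $x_{i,k}$ converge to one solution of
\eqref{problem}. Moreover, $|\Lap\bar X_k|$ and $|F(\bar X_k)-F(X^*)|$ are $O(1/k)$,
with constants that may depend on the instance.
\end{thm}

\begin{rem}\label{rem:saddle}
Without constraints every solution gives a saddle point, since $\nabla F(X^*)$ lies in
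the range of $\Lap$. For costs in $\mathcal F(m,\mu,l)$ with $\mu>0$ we have
$|\nabla f_i(0)|\le l(1)$, hence $|x^*|\le l(1)/\mu$. So the truncated algorithm
solves this class on all networks with a single step size, for every $m$ and $l$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:class}}

We use Theorems \ref{thm:div} and \ref{thm:trunc}, whose proofs do not rely on this
one.

\emph{Necessity.} A method that solves the class is exact on $J=(\mu,l(0))$, by
linearity. If (i) and (ii) both fail, then Theorem \ref{thm:div} applies, and we can
choose $R>1$ with $l(R)\ge l(0)+\bar c$. With $\epsilon=1$, the divergent instance
belongs to the class. This is a contradiction.

\emph{Sufficiency of (i).} Apply Theorem \ref{thm:trunc} with $l_*=\sup l$ and zero
initial values. The test never fails, so \eqref{pd} is a linear method. This case is
also contained in \cite{lcf}.

\emph{Sufficiency of (ii).} Put $\gamma=\mu/2$, $\alpha=1/(4l(2))$,
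$\beta=1/(4a(q+1))$, and $g_i(x)=f_i'(x)-\gamma x$. Starting from zero, let
\begin{align*}
x_{i,k+1}&=x_{i,k}-\beta(\Lap X_k)_i-\alpha\big(g_i(x_{i,k})-w_{i,k}\big),\\
w_{i,k+1}&=w_{i,k}+\alpha\gamma\big(g_i(x_{i,k})-w_{i,k}\big).
\end{align*}
With $s=z-1$, this is the linear method with
$N=s^2+\beta\lambda s+\alpha\beta\gamma\lambda$ and $M=\alpha s$. It is EXTRA with a
particular second mixing matrix.

On $[-2,2]$ the difference quotients of $g_i$ lie in $[\gamma,l(2)]$, and
$g_i(-2)\le0\le g_i(2)$ by A2. Hence $v_{i,k}=g_i^{-1}(w_{i,k})$ lies in $[-2,2]$ for
$k=0$. Suppose that all $x_{i,k}$ and $v_{i,k}$ lie there. Then $x_{i,k+1}$ is a
convex combination of $x_{i,k}$, the neighbors' estimates and $v_{i,k}$. The
respective weights are at least $1/2$, $\beta a$ and $\alpha\gamma$. Likewise,
$v_{i,k+1}$ is a convex combination of $v_{i,k}$ and $x_{i,k}$, with weights at least
$3/4$ and $\alpha\gamma^2/l(2)$.

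So the $2n$ variables stay in $[-2,2]$ and are updated by stochastic matrices. All
entries of a product of $2n$ consecutive matrices exceed a fixed positive number.
Therefore the variables converge to a common limit $\bar x$. The sum
$\sum_i(w_{i,k}+\gamma x_{i,k})$ is always zero, and in the limit this reads
$\sum_if_i'(\bar x)=0$. \eop

\subsection{Proof of Theorem \ref{thm:div}}

We first construct quadratic costs that carry the agent $o$ far from the origin. We
then add a steep convex term at the place it reaches.

Let $\nu\ge1$ bound the degrees of all $N_j$ and $M_j$, and let $d_0$ be the first
index with $M_{d_0}\not\equiv0$. On $\TT$ the matrix $M_{d_0}(\Lap)$ has a constant
diagonal. If this constant is nonzero, let $S=\{o\}$. Otherwise let $S=\{o,o'\}$, with
$o'$ at distance $\deg M_{d_0}$ from $o$; the entry $(o,o')$ is then nonzero. In both
cases the $S\times S$ submatrix of $M_{d_0}(\Lap)$ is invertible.

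Fix $h$, and consider the costs
\begin{equation}\label{costs}
f_i(x)=\tfrac12\langle x,H_ix\rangle-\langle b_i,x\rangle
+c\,\mathbf 1_{\{i\in S\}}\,\varphi(x),\qquad |H_i-hI|\le1 .
\end{equation}
Let $Y_k=(y_{i,k})_i$ be the trajectory for $c=0$. Let $u_k$ have the entries
$\nabla\varphi(x_{i,k})$ on $S$ and zero elsewhere. Expanding
$(N(z,\Lap)+M(z,\Lap)H)^{-1}M(z,\Lap)=\sum_jG_jz^{-j}$ gives
\begin{equation}\label{volterra}
X_k=Y_k-c\sum_{j=d_0}^kG_ju_{k-j},\qquad
Y_k=\sum_{j=d_0}^kG_jb,\qquad G_{d_0}=M_{d_0}(\Lap).
\end{equation}
The $i$th row of $G_j$ involves only the graph and the Hessians within distance
$\nu j$ of $i$. Since $\|\Lap\|\le2a(q+1)$, there is $\Gamma_0>1$ such that, on $\TT$
and on all networks,
\begin{equation}\label{crude}
\|G_j\|\le\Gamma_0^j,\qquad \|Y_k\|\le\Gamma_0^k\|b\| .
\end{equation}

The first lemma gives conditions under which the added term causes divergence.

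\begin{lem}\label{lem:escape}
There is $\vartheta\in(0,1)$, depending only on the method and $h$, such that for all
$C,\Gamma\ge1$ some $c>0$ has the following property. Let the network have depth at
least $\nu(2d_0+1)$, and let $|H_i-hI|\le\vartheta$ for all $i$. Suppose that there are
a time $K$, a scale $\sigma>0$, a point $x^\circ$ and an orthogonal projection $\Pi$
of $\R^m$ such that
\begin{description}
\item[E1] $\nabla\varphi(y_{i,k})=0$ for $i\in S$ and $k<K$;
\item[E2] $|y_{i,k}-x^\circ|\le C\sigma\Gamma^{k-K}$ for $i\in S$ and $k\ge K$;
\item[E3] $|\nabla\varphi(x)-\Pi(x-x^\circ)|\le\vartheta|x-x^\circ|+\sigma$ for all $x$;
\item[E4] the array
$\mathbf u_0=(\nabla\varphi(y_{i,k}))_{i\in S,\,K\le k<K+d_0}$ satisfies
$\|\mathbf u_0\|\ge\sigma/C$ and $\|(I-\Pi)\mathbf u_0\|\le\vartheta\|\mathbf u_0\|$.
\end{description}
Then the iterates for the costs \eqref{costs} are unbounded.
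\end{lem}
{\bf Proof}: By E1, $X_k=Y_k$ for $k<K+d_0$. For $t\ge0$, collect the vectors
$x_{i,k}-x^\circ$, $y_{i,k}-x^\circ$ and $\nabla\varphi(x_{i,k})$, for $i\in S$ and
$0\le k-K-td_0<d_0$, in arrays $\mathbf x_t$, $\mathbf y_t$ and $\mathbf u_t$. By
\eqref{volterra}, \eqref{crude} and E2, there are matrices $B_j$ and a constant
$\Gamma_1=\Gamma_1(\Gamma,\Gamma_0,d_0)$ with
\[
\mathbf x_{t+1}=\mathbf y_{t+1}-c\sum_{j=0}^tB_{j+1}\mathbf u_{t-j},\qquad
\|B_j\|\le\Gamma_1^j,\qquad \|\mathbf y_{t+1}\|\le C\sigma\Gamma_1^{t+1}.
\]
When all $H_i=hI$, the matrix $B_1$ equals a fixed matrix $B^\circ$ that commutes with
$\Pi$. It is block triangular, and it is invertible by the choice of $S$. In general
$\|B_1-B^\circ\|\le C_1\vartheta$, where $C_1$ depends only on the method and $h$.
Choose $\beta\in(0,1]$ with
$\beta\|\mathbf u\|\le\|B^\circ\mathbf u\|\le\|\mathbf u\|/\beta$. Put
$\gamma=\beta^2/32$, and take $\vartheta\le\gamma\beta^2/16$ with
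$C_1\vartheta\le\beta/32$.

Let $A=c\beta/4$. We show by induction that, for large $c$,
\[
\|(I-\Pi)\mathbf u_t\|\le\gamma\|\mathbf u_t\|,\qquad
\|\mathbf u_j\|\ge A\|\mathbf u_{j-1}\|\quad(1\le j\le t).
\]
The case $t=0$ follows from E4. Assume the claim for $t$, so that
$\|\mathbf u_t\|\ge A^t\sigma/C$. Then
$\mathbf x_{t+1}=-c(B^\circ\Pi\mathbf u_t+\mathbf e)$, where
\[
\frac{\|\mathbf e\|}{\|\mathbf u_t\|}\le\frac\gamma\beta+C_1\vartheta
+\Gamma_1\sum_{j\ge1}\Big(\frac{\Gamma_1}A\Big)^j
+\frac{C^2\Gamma_1}c\Big(\frac{\Gamma_1}A\Big)^t\le\frac\beta8
\]
for $c$ large, independently of $t$. Hence
$\|\Pi\mathbf x_{t+1}\|\ge2A\|\mathbf u_t\|$ and
$\|\mathbf x_{t+1}\|\le2c\|\mathbf u_t\|/\beta$. By E3, again for large $c$,
\[
\|\mathbf u_{t+1}-\Pi\mathbf x_{t+1}\|\le(2c\vartheta/\beta+C)\|\mathbf u_t\|
\le\gamma A\|\mathbf u_t\| .
\]
Both claims follow for $t+1$. Thus $\|\mathbf x_t\|\to\infty$. \eop

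If $\chi_h$ has a zero in $\DD$, a growing mode will supply the required trajectory.
The second lemma treats the other case. It uses Hessians whose axes rotate slowly
along the tree. They make waves disperse, so that a small wave prepared by reversing
the dispersion focuses at $o$. The idea of focusing by reversed dispersion is borrowed
from the theory of dispersive equations \cite{bona}.

\begin{lem}\label{lem:focus}
Let $m=2$. Suppose that, for every $h\in J$, the method is exact at $h$ and $\chi_h$
has no zero in $\DD$. Then there are $h\in J$, a constant $C_2$ and a real Schwartz
function $\psi$ with $\psi(0)>0$ such that the following holds for every $\eta>0$.
There is a sequence of data $(H,b)$ on $\TT$ with $\|b\|\le\eta$ and
$\sup_i|H_i-hI|\to0$, together with numbers $\varepsilon\to0$, integers $K_0$ with
$\varepsilon K_0\to\infty$, and vectors $\bar y_k\in\R^2$, for which
\begin{align}
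&y_{i,k}=\psi(\tau_k)\mathbf e_1+o(1),\qquad
\bar y_{k+1}-\bar y_k=\varepsilon\psi'(\tau_k)\mathbf e_1+o(\varepsilon)
&&(0\le k\le K_0),\label{F1}\\
&|y_{i,k}-\bar y_k|\le C_2\varepsilon,\qquad
|\bar y_{k+1}-\bar y_k|\le C_2\varepsilon
&&(K_0/2\le k\le3K_0).\label{F2}
\end{align}
Here $i\in S$, $\tau_k=\varepsilon(k-K_0)$, $\mathbf e_1=(1,0)^T$, and the errors are
uniform in $k$.
\end{lem}
{\bf Proof}: \emph{Step 1: the transfer function near $\lambda=0$.}
The polynomial $\chi_h(\cdot,0)$ has no root with $|z|>1$, since such a root would
persist for small $\lambda\in E$. By Lemma \ref{lem:exact}, its roots on the unit
circle form a finite set $\mathcal Z\ni1$ that does not depend on $h\in J$. Exclude
the finitely many $h$ for which, at some $z_1\in\mathcal Z$, either
$\chi_h(z_1,\cdot)\equiv0$ or $\chi_h$ vanishes at $(z_1,0)$ to higher order than $M$.
Fix a remaining $h$.

Let $z_1\in\mathcal Z$ and write $z=z_1(1+s)$. Let $\chi^\circ(s,\lambda)$ be the
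lowest homogeneous part of $\chi_h$, and let $M^\circ$ be the part of $M$ of the same
degree. For small real $\delta$, Lemma \ref{lem:newton} applies to $\chi_{h+\delta}$.
It shows that $\chi^\circ(\cdot,1)+\delta M^\circ(\cdot,1)$ has only negative real
roots. So $M^\circ(\cdot,1)/\chi^\circ(\cdot,1)$ takes large real values of either
sign only at real points. Its poles are therefore simple, with real residues:
\begin{equation}\label{limitT}
\frac{M^\circ}{\chi^\circ}(s,\lambda)
=T_\infty-\sum_\kappa\frac{\varrho_\kappa\lambda}{s+\kappa\lambda},
\qquad \kappa>0,\quad\varrho_\kappa\in\R .
\end{equation}
The sum runs over the distinct factors $s+\kappa\lambda$ of $\chi^\circ$. Away from
their zeros, \eqref{limitT} is the locally uniform limit of
$T_h(z_1(1+\varepsilon s),\varepsilon\lambda)$.

For $z_1=1$, Lemma \ref{lem:exact} shows that \eqref{limitT} equals $1/h$ at
$\lambda=0$ and $0$ at $s=0$. Hence some $\varrho_\kappa$ is nonzero. Let $\kappa_*$
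be the largest such $\kappa$ for $z_1=1$, and put $\varrho_*=\varrho_{\kappa_*}$.

\emph{Step 2: rotating Hessians.}
Assign levels $j\in\mathbb Z$ to the vertices of $\TT$ so that $o$ has level $0$ and
each vertex of level $j$ has one neighbor of level $j-1$ and $q$ neighbors of level
$j+1$. Then $\Lap$ multiplies $e^{\ii\omega j}$ by
\[
\ell(\omega)=a(q+1-e^{-\ii\omega}-qe^{\ii\omega})=-\ii v\omega+O(\omega^2),
\qquad v=a(q-1)>0 .
\]
For small $\varepsilon,\delta>0$ put
\[
P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
Q=\begin{pmatrix}0&\ii\\-\ii&0\end{pmatrix},\quad
O_j=e^{\ii\varepsilon\delta jQ/v},\quad H(j)=hI+\delta\,O_jPO_j^{-1}.
\]
The matrices $O_j$ are real rotations, so $H(j)$ is real and symmetric. It is the
Hessian of all agents of level $j$.

Let $\xi\in[1,2]$ and $u\in\mathbb C^2$. For the complex data
$b(j)=e^{\ii\varepsilon\xi j/v}O_ju$, the trajectory at level $j$ is
$e^{\ii\varepsilon\xi j/v}O_jA_k(\xi)u$. Here, with
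$\Xi=\ell(\varepsilon(\xi I+\delta Q)/v)$,
\begin{equation}\label{contour}
A_k(\xi)=\frac1{2\pi\ii}\oint\frac{z^k\Phi(z)}{z-1}\,dz,\qquad
\Phi(z)=\big(\chi_h(z,\Xi)+\delta M(z,\Xi)P\big)^{-1}M(z,\Xi),
\end{equation}
and the contour is a large circle. Since $z-1$ divides $M$, the only poles are among
the $2d$ roots of $\det(\chi_h(z,\Xi)+\delta M(z,\Xi)P)$.

\emph{Step 3: asymptotics.}
For each pair $(z_1,\kappa)$ consider the small contour
\[
z=z_1e^{\ii\varepsilon(\kappa\xi+\delta w)},\qquad |w|=W,
\]
where the fixed number $W$ exceeds every $2\kappa+4|\varrho_\kappa|$. These contours
are disjoint for small $\delta$ and $\varepsilon$. Let $\delta\to0$, and let
$\varepsilon\to0$ sufficiently fast relative to $\delta$. Since
$\Xi=-\ii\varepsilon(\xi I+\delta Q)+O(\varepsilon^2)$, formula \eqref{limitT} gives,
uniformly in $w$ and $\xi$,
\[
\delta T_h(z,\Xi)\to\varrho_\kappa\xi\,(wI-\kappa Q)^{-1}.
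\]
The limit has norm less than $1/2$. As $\Phi=(I+\delta T_hP)^{-1}T_h$, we obtain
\[
\delta\Phi(z)\to\varrho_\kappa\xi\,\big(wI-D_\kappa(\xi)\big)^{-1},\qquad
D_\kappa(\xi)=\kappa Q-\varrho_\kappa\xi P .
\]
The matrix $D_\kappa$ is Hermitian, with eigenvalues
$\pm(\kappa^2+\varrho_\kappa^2\xi^2)^{1/2}$.

For fixed $\delta$ and $\varepsilon\to0$, the roots of $\det\chi_h(z,\Xi)$ near
$z_1$ approach the points $w=\pm\kappa$, so the small contours enclose them. Since
$|\delta T_hP|<1$ on these contours, the argument principle shows that they enclose
equally many roots of $\det(\chi_h+\delta MP)$. The remaining roots lie inside a
fixed circle $|z|=\theta_0<1$.

Put $t=\varepsilon\delta k$ and note that $dz=\ii\varepsilon\delta z\,dw$. Uniformly
for $\xi\in[1,2]$ and $t$ in any bounded interval, the contributions to
\eqref{contour} are as follows.
\begin{itemize}
\item The circle $|z|=\theta_0$ contributes $O(\theta_0^k)$.
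\item A contour with $z_1\ne1$ contributes a matrix of norm at most
$\varepsilon\big(2|\varrho_\kappa|/|z_1-1|+o(1)\big)$.
\item A contour with $z_1=1$ contributes to $A_k$ and to $A_{k+1}-A_k$, respectively,
\begin{equation}\label{waves}
e^{\ii\varepsilon k\kappa\xi}\Big(\frac{\varrho_\kappa}{\kappa}
e^{\ii tD_\kappa(\xi)}+o(1)\Big)
\quad\text{and}\quad
\varepsilon e^{\ii\varepsilon k\kappa\xi}\Big(\ii\varrho_\kappa\xi\,
e^{\ii tD_\kappa(\xi)}+o(1)\Big).
\end{equation}
\end{itemize}

\emph{Step 4: the data.}
Fix a smooth function $\omega\ge0$, not identically zero, with compact support in
$(1,2)$. Put
$\psi(\tau)=\operatorname{Re}\int e^{\ii\kappa_*\xi\tau}\omega(\xi)\,d\xi$. For
$t_0>0$ let $K_0=\lfloor t_0/(\varepsilon\delta)\rfloor$ and
\[
b(j)=\frac{\kappa_*}{\varrho_*}\,O_j\operatorname{Re}\int
e^{\ii\varepsilon\xi(j/v-\kappa_*K_0)}\,e^{-\ii t_0D_{\kappa_*}(\xi)}\,
\mathbf e_1\,\omega(\xi)\,d\xi .
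\]
The spectral projections of $D_{\kappa_*}$ are smooth in $\xi$, and its eigenvalues
have nonvanishing second derivatives. Van der Corput's lemma
\cite[Chapter VIII]{stein} states that an integral with a fixed smooth amplitude is
$O(t_0^{-1/2})$ when the second derivative of its phase is, in modulus, at least a
constant times $t_0$. Thus $\|b\|=O(t_0^{-1/2})$, uniformly in $\varepsilon$ and
$\delta$. Fix $t_0$ with $\|b\|\le\eta$, and then pass to the limit of Step 3.

Let $\bar y_k$ be the part of $y_{o,k}$ that comes from the contours with $z_1=1$.
The levels of $S$ are bounded by $\nu$, so
$e^{\ii\varepsilon\xi j/v}O_j=I+O(\varepsilon)$ there. Also
$\theta_0^{K_0/2}=o(\varepsilon)$. Step 3 now gives \eqref{F2}, after finitely many
terms of the sequence are dropped. The constant $C_2$ does not depend on $t_0$,
because all the matrix exponentials are unitary.

By \eqref{waves}, up to $o(1)$, the vector $\bar y_k$ is the sum over $\kappa$ of
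\[
\frac{\varrho_\kappa\kappa_*}{\kappa\varrho_*}\operatorname{Re}\int
e^{\ii\varepsilon\xi(\kappa k-\kappa_*K_0)}\,e^{\ii tD_\kappa(\xi)}
e^{-\ii t_0D_{\kappa_*}(\xi)}\,\mathbf e_1\,\omega(\xi)\,d\xi .
\]
Let $k\le K_0$. Integration by parts bounds such a term by a constant depending on
$t_0$, divided by $\varepsilon|\kappa k-\kappa_*K_0|$. So the terms with
$\kappa<\kappa_*$ tend to zero uniformly, while those with $\kappa>\kappa_*$ vanish.
For $\kappa=\kappa_*$ we have $t-t_0=\delta\tau_k+o(1)$, so the term equals
$\psi(\tau_k)\mathbf e_1+o(1)$ for bounded $\tau_k$. For large $|\tau_k|$, both the
term and $\psi(\tau_k)$ are uniformly small. Hence
$\bar y_k=\psi(\tau_k)\mathbf e_1+o(1)$. The same argument applied to the second
expression in \eqref{waves} gives the second part of \eqref{F1}.

Finally, $y_{i,k}-\bar y_k=O(\varepsilon)+O(\theta_0^k)$. For each fixed $k$, both
$\psi(\tau_k)$ and $y_{i,k}$ tend to zero, the latter because $b(j)\to0$ for each
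fixed $j$. This gives the first part of \eqref{F1}. \eop

\textbf{Proof of Theorem \ref{thm:div}:}
We produce data satisfying E1--E4 with fixed $h$, $C$ and $\Gamma$. The function
$\varphi$ will be convex, have a $4$-Lipschitz gradient, and vanish on a ball $B(R_0)$
with $R_0/\|b\|$ arbitrarily large. We will also have $\sum_ib_i=0$ and Hessians with
eigenvalues in $J$, arbitrarily close to $h$. Conditions E1--E4 are invariant under
dilation of $\R^m$, so we may then rescale to $R_0=R$. Lemma \ref{lem:escape} gives the
theorem with $\bar c=4c$. Unused coordinates receive the cost $\frac h2x^2$ and stay
at zero.

The data are built on $\TT$ and moved to a network as follows. Given a finite time
horizon, copy them on a ball about $o$ large enough to determine $y_{i,k}$, $i\in S$,
up to that horizon. Outside this ball take $H_i=hI$, and take $b_i$ constant so that
$\sum_ib_i=0$. For large depth at least half of the agents lie outside, so $\|b\|$ does
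not increase. Later times are controlled by \eqref{crude}.

\emph{Case 1: $\chi_h$ has a zero $(\zeta,\lambda)\in\DD$ for some $h\in J$.}
Here one coordinate suffices, and $H_i=h$. Zeros of $\chi_h$ are not isolated, so we
may assume $M(\zeta,\lambda)\neq0$. Then \eqref{gen}, with $b=\Theta_\lambda$, has a
pole at $\zeta$. Put $A_k=\max\{|y_{i,j}|:i\in S,\ j\le k\}$. Taking for $b$ a suitable
multiple of the real or imaginary part of $\Theta_\lambda$, we get $\|b\|\le1$ and
$\limsup_kA_k^{1/k}>\theta$ for some $\theta>1$.

Each sequence $(y_{i,k})_k$ obeys a linear recurrence with constant coefficients. So
there is $\Gamma\ge\Gamma_0^2$ with $A_{k+1}\le\Gamma A_k$ for large $k$. There are
also arbitrarily large $K$ with $A_K\ge\theta A_{K-1}$ and $A_K\ge1$. For such $K$ use
the horizon $2K+d_0$ and set
\[
\varphi(x)=\tfrac12(|x|-A_{K-1})_+^2,\qquad x^\circ=0,\qquad\Pi=1,\qquad\sigma=A_K .
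\]
Conditions E1, E3 and E4 hold with $C=\theta/(\theta-1)$. Condition E2 follows from
the growth bound for $k\le2K$, and from \eqref{crude} for $k>2K$. Moreover,
$R_0=A_{K-1}\to\infty$.

Case 1 always occurs if $p_M\neq p_L$ or $\inf J=0$. Indeed, at $(1,0)$ the polynomial
$\chi_h$ vanishes to order $p_M$ in $z$ and to order $p_L$ in $\lambda$. If
$p_M\ne p_L$, Lemma \ref{lem:newton} gives a zero in $\DD$ for every $h>0$. If
$p_M=p_L$, then $p_N\neq p_L$, so $N$ has a zero in $\DD$. By continuity of roots, so
does $\chi_h$ for all small $h$.

\emph{Case 2: no $\chi_h$ with $h\in J$ has a zero in $\DD$.}
Then $m\ge2$, and we use Lemma \ref{lem:focus} with $\eta\le1$ and the horizon $3K_0$.
All constants below are independent of $\eta$, and all statements hold far enough
along the sequence.

Take a regular value of $\psi$ in $(0,\psi(0))$, and let $\tau'<0$ be the first point
where $\psi$ attains it. Then $\psi\le\psi(\tau')$ on $(-\infty,\tau']$. There are
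$c_0>0$ and $\tau'<\tau''<\tau'''<0$ with $\psi'\ge2c_0$ on $[\tau',\tau''']$. Put
$\gamma=\vartheta/5$ and $p^\pm(x)=\gamma x^{(1)}\pm x^{(2)}$ for
$x=(x^{(1)},x^{(2)})$. We claim that, whenever $\tau_k\in[\tau'',\tau''']$,
\begin{equation}\label{record}
p^\pm(y_{i,j})\le p^\pm(y_{o,k})+4C_2\varepsilon\qquad(i\in S,\ j\le k).
\end{equation}
For $\tau_j<\tau'$ this follows from \eqref{F1}, since $\psi(\tau')<\psi(\tau'')$. For
$\tau_j\ge\tau'$ it follows from \eqref{F2}, since $p^\pm(\bar y_j)$ increases there by
\eqref{F1}.

Let $A_k=\max\{p^+(y_{i,j}):i\in S,\ j\le k\}$. While $\tau_k$ crosses
$[\tau'',\tau''']$, this quantity increases by at least
$2\gamma c_0(\tau'''-\tau'')-o(1)$. The crossing takes
$(\tau'''-\tau'')/\varepsilon+O(1)$ steps. So some $K$ in this range has
$A_K-A_{K-1}\ge\gamma c_0\varepsilon$. Define $x^\circ$ by
\[
p^+(x^\circ)=A_{K-1},\qquad p^-(x^\circ)=p^-(y_{o,K})+C_3\varepsilon .
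\]
By \eqref{record} and \eqref{F2}, the constant $C_3$ can be chosen so that
$p^-(y_{i,k})\le p^-(x^\circ)$ for $i\in S$ and $k<K+d_0$. The same estimates give
$|x^\circ-y_{o,K}|\le C_4\varepsilon$. Let $\sigma=\varepsilon$, let $\Pi$ be the
projection on the second axis, and put
\[
\varphi(x)=\tfrac12\big(p^+(x-x^\circ)\big)_+^2+\tfrac12\big(p^-(x-x^\circ)\big)_+^2 .
\]
This function vanishes on a thin wedge with tip $x^\circ$. We check the four
conditions.

Condition E1 holds by construction. Differentiation gives
$|\nabla\varphi(x)-\Pi(x-x^\circ)|\le5\gamma|x-x^\circ|$, which implies E3. For
$K\le k<K+d_0$ only the first term of $\varphi$ can be active. So the entries of
$\mathbf u_0$ are multiples of $(\gamma,1)^T$, and
$\|\mathbf u_0\|\ge\gamma c_0\varepsilon$. This gives E4.

For $K\le k\le3K_0$, \eqref{F2} gives $|y_{i,k}-x^\circ|\le C_5\varepsilon(1+k-K)$.
For $k>3K_0$ we have $k-K\ge2k/3$. Since $x^\circ$ is bounded and
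$\varepsilon K_0\to\infty$, \eqref{crude} gives
\[
|y_{i,k}-x^\circ|\le\Gamma_0^k+|x^\circ|\le\varepsilon(4\Gamma_0^2)^{k-K}.
\]
So E2 holds with $\Gamma=4\Gamma_0^2$.

Finally, $p^\pm(x^\circ)\ge\gamma\psi(\tau')$ by \eqref{F1}. Hence $\varphi$ vanishes
on $B(R_0)$ with $R_0=\gamma\psi(\tau')/2$. This radius is fixed, whereas
$\|b\|\le\eta$ is arbitrarily small. \eop

\subsection{Proof of Theorem \ref{thm:trunc}}

The test can fail only if one of its two points lies outside $B(2\rho)$. Thus every
radius exceeds $\rho$, and every truncated set contains $x^*$. After a failure of
agent $i$ at time $k$, its radius is finite and its iterates from time $k+2$ on lie in
$B(\rho_{i,k+1})$. Any failure from that time on leaves a radius of at most
$\rho_{i,k+1}/2$. So there are finitely many failures. From some time on,
\eqref{test} holds for all agents and the product $\Omega'$ of the truncated sets is
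fixed. We consider only those times.

We use the Lyapunov function of \cite{lcf}. Put $A=\alpha\Lap$ and $W=I-A+A^2$. Then
$0\preceq A\preceq\frac12I$, so $W\succeq\frac34I$ and $A-2A^2\succeq0$. Let
$\Delta_k=X_{k+1}-X_k$ and
\[
V_k=\langle X_k-X^*,W(X_k-X^*)\rangle+|\Lambda_{k+1}-\Lambda^*|^2,\qquad
g(X)=F(X)-F(X^*)+\langle\Lambda^*,\Lap X\rangle .
\]
The function $g$ is convex, and it is nonnegative on $\Omega$.

Substituting $\Lambda_k=\Lambda_{k+2}-AX_{k+1}-AX_k$ in \eqref{pd} shows that
\[
-W\Delta_k-(A-2A^2)X_{k+1}-A\Lambda_{k+2}-\alpha\nabla F(X_k)
\]
is normal to $\Omega'$ at $X_{k+1}$. Its inner product with $X_{k+1}-X^*$ is therefore
nonnegative. Convexity and \eqref{test} give
\[
\langle\nabla F(X_k),X_{k+1}-X^*\rangle\ge F(X_{k+1})-F(X^*)-\frac{|\Delta_k|^2}{4\alpha}.
\]
Since $AX^*=0$, it follows that
\[
\langle W\Delta_k,X_{k+1}-X^*\rangle+\langle AX_{k+1},\Lambda_{k+2}-\Lambda^*\rangle
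\le\tfrac14|\Delta_k|^2-\alpha g(X_{k+1}).
\]
Twice the left side equals
$V_{k+1}-V_k+\langle\Delta_k,W\Delta_k\rangle+|AX_{k+1}|^2$. Hence
\begin{equation}\label{lyap}
V_{k+1}\le V_k-\tfrac14|\Delta_k|^2-|AX_{k+1}|^2-2\alpha g(X_{k+1}).
\end{equation}

So $(X_k,\Lambda_k)$ is bounded and its increments tend to zero. Any cluster point is
a fixed point of the iteration, and thus a saddle point on $\Omega'\times\R^{mn}$. The
derivation of \eqref{lyap} applies to that saddle point as well, so the whole sequence
converges to it. The limit minimizes $\sum_if_i$ over a subset of the feasible set
that contains $x^*$. It therefore solves \eqref{problem}.

By \eqref{lyap}, $\sum_kg(X_k)<\infty$, so $0\le g(\bar X_k)=O(1/k)$. Also
$\alpha(k+1)\Lap\bar X_k=\Lambda_{k+1}-\Lambda_0$ is bounded. The two rates follow.
\eop

\section{Examples}

\textbf{Example 5.1.} Put $s=z-1$. The following methods have the form
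\eqref{method} when started from zero. The last three use the mixing matrix
$I-\Lap$, and gradient tracking starts its tracker at $U_0$.
\[
\begin{array}{lllcc}
 & N & M & p_M & p_L\\ \hline
\text{primal-dual \cite{lcf}} & s^2+\alpha\lambda s+\alpha^2\lambda^2 & \alpha s & 1 & 2\\
\text{gradient tracking \cite{diging,quli}} & (s+\lambda)^2 & \alpha s & 1 & 2\\
\text{EXTRA \cite{extra}} & s^2+\lambda s+\lambda/2 & \alpha s & 1 & 1\\
\text{exact diffusion \cite{ed}} & s^2+\lambda s+\lambda/2 & \alpha(1-\lambda/2)s & 1 & 1
\end{array}
\]
For the first two, Theorem \ref{thm:div} applies even to scalar, uniformly strongly
convex costs. In particular, the ball in \cite[Theorem 4.1]{lcf} cannot be replaced by
one whose radius is independent of the network.

\medskip
\textbf{Example 5.2.} The steep term in Theorem \ref{thm:div} depends on the method.
For the algorithm of \cite{lcf}, one fixed polynomial defeats all small step sizes.
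Let $0<\alpha\le\frac14\min\{1,1/(a(q+1))\}$ and $0<\epsilon\le1$. We claim that, on
every network of sufficiently large depth, the algorithm started from zero diverges
for
\[
f_i(x)=\tfrac12(x-b_i)^2\quad(i\neq o),\qquad
f_o(x)=\tfrac12(x-b_o)^2+\tfrac14x^4,
\]
with suitable $|b_i|\le\epsilon$.

We work first on $\TT$ and drop the index $o$. Equation \eqref{volterra} becomes
$x_k=y_k-\sum_{j\ge1}g_jx_{k-j}^3$, where $g_j=(G_j)_{oo}$ and $g_1=\alpha$. For
$0\le\lambda\le2a(q+1)$ we have
$\alpha^2\lambda^2\le\alpha(1+\lambda)\le\frac34$, so both roots $z$ of
$\chi_1=s^2+\alpha(1+\lambda)s+\alpha^2\lambda^2$ lie in the closed unit disc. By the
spectral theorem, $|g_j|\le C_\theta\theta^j$ for every $\theta>1$.

By Lemma \ref{lem:newton}, there are $\rho>\theta>1$ such that $\chi_1$ has infinitely
many zeros in $\DD$ with $|z|>\rho$. Since $\chi_1$ is quadratic in each variable, for
any $p$ we can choose $p$ of them, $(\zeta_j,\lambda_j)$, with $\zeta_j$ a simple root
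and $\chi_1(\zeta_i,\lambda_j)\neq0$ for $i\ne j$. For $u\in\mathbb C^p$ let $y_k(u)$
be the response to $b=\sum_ju_j\Theta_{\lambda_j}$. It is an exponential polynomial in
$k$ in which the coefficient of $\zeta_j^k$ is a nonzero multiple of $u_j$. Hence its
maximum over a window of fixed length starting at $k$ is at least a constant times
$\rho^k|u|$. The Hermitian forms
\[
Q_K(u)=|u|^2+\sum_{k\le K}\theta^{-2k}|y_k(u)|^2
\]
therefore have determinants at least a constant times $(\rho/\theta)^{2pK}$. So, for
infinitely many $K$,
\[
1+\max_{u\ne0}\frac{\theta^{-2K}|y_K(u)|^2}{Q_{K-1}(u)}
=\frac{\det Q_K}{\det Q_{K-1}}\ge(\rho/\theta)^p .
\]

Fix $\eta\in(0,1)$ with $8C_\theta\eta^2\le\theta^2-1$. Let $A$ be large and put
$\Gamma=\theta A/\eta>2\Gamma_0$. Take $p$ and then $K$ large, normalize the maximizer
by $Q_{K-1}(u)=\eta^2\theta^{-2K}$, rotate it so that $y_K$ is real, and take real
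parts. This gives $\|b\|\le\epsilon$, $|y_K|\ge A$, and $|y_k|\le\eta\theta^{k-K}$ for
$k<K$. Now replace $K$ by a maximizer of $|y_k|\Gamma^{-k}$ over $k\ge K$, and scale
$b$ down so that $|y_K|=A$. Then
\[
|y_k|\le\eta\theta^{k-K}\quad(k<K),\qquad |y_k|\le A\Gamma^{k-K}\quad(k\ge K).
\]

By induction and the choice of $\eta$, $|x_k|\le2\eta\theta^{k-K}$ for $k<K$. For
$k\ge K$, the cubes of these early values contribute at most $\eta\theta^{k-K}$ to
$x_k$. So $|x_K|\ge A/2$, and $y_k$ and the early cubes together contribute at most
$2A\Gamma^{k-K}$. The same holds on a sufficiently deep network: on a long initial
window by locality, and afterwards by \eqref{crude}.

If $|x_j|\ge\Gamma|x_{j-1}|$ for $K<j\le k$, then
\[
|x_{k+1}|\ge\Big(\alpha-\sum_{j\ge1}\Gamma_0^{j+1}\Gamma^{-3j}\Big)|x_k|^3-4\Gamma|x_k|
\ge\Gamma|x_k| .
\]
The last step holds for large $A$, because $|x_k|^2\ge A^2/4$ while $\Gamma$ is linear
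in $A$. By induction, $|x_k|\to\infty$.

\section{Conclusion}

For linear one-gradient methods started from rest, on families of networks containing
deep regular trees, we have determined when one tuning serves all network sizes. The
gradients must be uniformly Lipschitz on the whole space, unless the problem is scalar
and uniformly strongly convex. A local truncation rule removes this requirement, also
under private constraints when a saddle point exists.

The proofs do not estimate the smallest network on which a given method diverges, and
it may be very large. They do not cover rings and grids, nor linear methods with
time-varying coefficients or several gradient evaluations per iteration. These cases
are left open.

\end{document}
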